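# Minimax Policy Evaluation for Temporal and Spatial Dependent Experiments with Long Carryover and Few Days

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how accurately an experiment can measure the average treatment effect (ATE) in a linear varying coefficient decision process with day-specific random effects in both the outcome and the state. The experiment has $n$ days of $m$ intervals, each preceded by a recorded run-in under control. Carryover lasts about $\ell$ intervals, the random effects have mean-square smoothness $s$, the coefficient curves are smooth, and the observed state satisfies a uniform controllability condition with index $\nu$. For fixed dimensions and known $(\ell,s,\nu)$, the minimax mean squared error over all adaptive designs and all estimators is of order

$$\frac1{nm}\left\{1+\Big(\frac{\ell}{m^{2s/(2s+1)}}\Big)^{\min(2\nu,\,2s+1)}\right\},$$

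uniformly over $n\ge1$ and $1\le\ell\le m$. When carryover lasts the whole day, a fixed number of days, even one, permits uniformly consistent estimation as $m\to\infty$ if and only if $s>\nu-1/2$. We also obtain the rates for the direct effect and, for $n\ge2$, the indirect effect, and show that assigning regions separately can be necessary for consistency.

## 1. Introduction

Ride-sharing platforms usually test a new policy by turning it on and off for a whole market. Luo et al. (2022) introduced the varying coefficient decision process (VCDP) to analyse such switchback experiments. In their model, past treatments reach the current outcome through observed market states, such as supply and demand, and each day has its own smooth random effect. They split the ATE into a direct effect (DE) and an indirect effect (IE), and justified tests for both as the number of days grows.

Three difficulties remain. Firstly, an experiment lasts about two weeks, so the quantity that can be made large is the number of intervals per day. Secondly, weather or traffic disturbs the states as well as the outcome, which makes the states endogenous. Thirdly, random effects and carryover call for opposite designs. Frequent switching cancels the random effects but gives the state no time to respond, while infrequent switching confounds the response with the day. Luo et al. proved, under sign conditions, that switching at every interval improves on the alternating-day design for DE. For IE they found the two designs equivalent when $m=2$, and left larger $m$ open.

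Our objective is to find the best accuracy that any design and any estimator can achieve. We work in the linear model with a fixed number $r$ of regions, a state of fixed dimension $d$, smooth coefficients, a run-in under control, and a controllability index $\nu$ with $\nu\le d\le r\nu$. There are four contributions.

Firstly, we establish the rate in the abstract, with no logarithmic gap. Carryover costs nothing in rate until it lasts

$$L_*=m^{2s/(2s+1)}$$

intervals. Beyond that length its cost is polynomial, with an exponent set by the smaller of $\nu$ and $s+1/2$.

Secondly, we construct a design and an estimator that attain this rate. They allow arbitrary dependence among the random effects and an arbitrarily weak overall effect of treatment on the state. When $\ell=m$ and $s>\nu-1/2$, they recover the effect of a full day of treatment from one day of data, although each treatment spell covers a vanishing fraction of the carryover.

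Thirdly, we compare designs for IE when $m$ is large and carryover lasts all day. For a scalar state and $s>1/2$, both designs considered by Luo et al. lose a polynomial factor in the worst case. The optimal rate is attained with about $m^{1/(2s+1)}$ switches per day and cannot be attained with a smaller order of switches.

Fourthly, we quantify the value of spatial assignment. For designs that always give all regions the same policy, the lower bound holds with $d$ in place of $\nu$.

### 1.1 Related works

The closest work on experimental design is Wen et al. (2025), who compare switchback and alternating-day designs under Markov states and autocorrelated reward errors. Their comparison concerns the coefficient of $1/n$ for particular estimators, and favours the alternating-day design under strong carryover. Sun et al. (2024) optimize designs for ARMA models, and Xiong et al. (2024) decompose the error of the Horvitz–Thompson estimator. Bojinov et al. (2023), Guo and Liang (2026) and Hu (2026) optimize designs under finite carryover. Hu and Wager (2022) and Jia et al. (2023) allow general nonstationary dynamics under mixing conditions. Consistency in the finite-carryover and mixing analyses requires an experiment much longer than the carryover. We assume linear dynamics and observed states, and determine when that requirement can be removed.

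Our consistency threshold has a counterpart in spatial confounding. For a constant slope between Matérn fields on a line, Datta and Stein (2025) show that the boundary of estimability is reached when the covariate is half a derivative smoother than the confounder; see also Bolin and Wallin (2024) and Huang (2026). There the covariate is given. Here it is the state of an unknown time-varying system that the experimenter steers, and we obtain the full minimax rate.

In control theory, the role of the controllability index over short horizons goes back to Seidman (1988). Peregudin and Dinh (2026) show that it governs the error tolerance of short experiments for stabilizing slow time-invariant plants. Our controllability condition is a discrete version of that of Silverman and Meadows (1967).

The proofs borrow several further ideas. Forecasting by exponential polynomials goes back to Prony; see Juditsky and Nemirovski (2009) for related statistical theory. Formula (6) is an augmented inverse probability weighting correction (Robins et al., 1994). That a functional can be well estimated when the underlying function is weakly identified is studied by Bennett et al. (2022). The lower bound combines Le Cam's method with the frequency-domain view of input design (Zarrop, 1979).

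### 1.2 Paper outline

Section 2 presents the model, design and estimator. Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the appendices.

## 2. Policy evaluation for temporal and spatio-temporal dependent experiments

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2=(\mathbb E|\cdot|^2)^{1/2}$. The norm $\|f\|_{C^p}=\sum_{j\le p}\sup_u\|f^{(j)}(u)\|/j!$ is submultiplicative. The coordinate vectors are $\mathbf e_j$, and $\mathbf 1$ is a vector of ones. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $(d,r,s,\nu,M)$, where $M$ is the bound in the assumptions below.

### 2.1 A potential outcome framework

Fix an integer $1\le\ell\le m$. Day $i$ has intervals $\tau\in\mathbb T=\{1-\ell,\dots,m\}$. The vector $A_{i,\tau}\in\{0,1\}^r$ lists the policies in the $r$ regions, $S_{i,\tau}\in\mathbb R^d$ stacks their states, and $Y_{i,\tau}$ is the total outcome. The terminal state $S_{i,m+1}$ is also observed. The intervals $\tau\le0$ form a run-in, during which $A_{i,\tau}=0$. Temporal experiments correspond to $r=1$.

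Let $Y^*_{i,\tau}(1)$ and $Y^*_{i,\tau}(0)$ be the potential outcomes when all regions receive the new policy, or the old one, from interval 1 onward. We normalize the effect per interval:

$$\mathrm{ATE}=\frac1m\sum_{\tau=1}^m\mathbb E\{Y^*_{i,\tau}(1)-Y^*_{i,\tau}(0)\}.$$

A *design* draws each $A_{i,\tau}$, $\tau\ge1$, from a distribution that may depend on all earlier observations, including those of earlier days. It is *city-wide* if the coordinates of $A_{i,\tau}$ are always equal.

### 2.2 VCDP model

For every treatment sequence, outcomes and states follow

$$
\begin{aligned}
Y_{i,\tau}&=\beta_\tau^\top S_{i,\tau}+\gamma_\tau^\top A_{i,\tau}+\eta^Y_i(\tau/m)+\varepsilon^Y_{i,\tau},\\
S_{i,\tau+1}&=S_{i,\tau}+\ell^{-1}\{F_\tau S_{i,\tau}+G_\tau A_{i,\tau}+\eta^S_i(\tau/m)+\varepsilon^S_{i,\tau}\}.
\end{aligned}\tag{1}
$$

The coefficients are deterministic curves on $\mathbb R$, with $F_\tau=F(\tau/m)$ and similarly for the others. The initial states, the day effects $\eta_i=(\eta_i^Y;\eta_i^S)$ and the errors $\varepsilon_{i,\tau}=(\varepsilon^Y_{i,\tau};\varepsilon^S_{i,\tau})$ are unaffected by treatment. We call them the *background variables*. Semicolons denote vertical stacking, and intercepts are absorbed in $\eta_i$.

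For $\ell=r=1$, (1) is the linear model of Luo et al. with a random effect added to the state equation. For $\ell=m$, it describes a market that adjusts at a fixed physical speed and is observed more and more finely. No neighbourhood structure is imposed on $F$ or $G$.

Put $X_{i,\tau}=(Y_{i,\tau};\ell(S_{i,\tau+1}-S_{i,\tau}))$, $B=(\beta^\top;F)$, $H=(\gamma^\top;G)$ and $\theta=(B,H)$. Then

$$X_{i,\tau}=B_\tau S_{i,\tau}+H_\tau A_{i,\tau}+\eta_i(\tau/m)+\varepsilon_{i,\tau}.$$

Let $\Phi=I+F/\ell$ and $\Psi(\tau,t)=\Phi_{\tau-1}\cdots\Phi_t$, with $\Psi(t,t)=I$. Define

$$\Delta_1=0,\qquad \Delta_{\tau+1}=\Phi_\tau\Delta_\tau+\ell^{-1}G_\tau\mathbf 1 .\tag{2}$$

Then $\mathrm{ATE}=\mathrm{ATE}(\theta)=\mathrm{DE}+\mathrm{IE}$, where

$$\mathrm{DE}=\frac1m\sum_{\tau=1}^m\gamma_\tau^\top\mathbf 1,\qquad \mathrm{IE}=\frac1m\sum_{\tau=1}^m\beta_\tau^\top\Delta_\tau .$$

Fix $s>0$ and an integer $\nu\ge1$, and let $\alpha=\max(\nu+1,\lceil s+1/2\rceil)$.

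**Assumption 1.** (i) The vectors $\varepsilon_{i,\tau}$ are independent and centred, with $\|\varepsilon_{i,\tau}\|_2\le M$. (ii) $\|S_{i,1-\ell}\|_2\le M$, and $\|\eta_i(u)\|_2\le M$ on $[-1,1]$. (iii) For every day and every interval $\mathcal J\subset[-1,1]$, there is a random polynomial $\pi$ of degree at most $\lfloor s\rfloor$ with $\sup_{u\in\mathcal J}\|\eta_i(u)-\pi(u)\|_2\le M|\mathcal J|^s$.

The day effects may be dependent across equations and days. A centred process whose covariance has bounded second derivatives, as in Luo et al., satisfies (iii) with $s=1$.

**Assumption 2.** $\|B\|_{C^\alpha}\le M$, $\|H\|_{C^\alpha}\le M$, and $\|\Psi(\tau,t)\|\le Me^{-(\tau-t)/(M\ell)}$ for $1-\ell\le t\le\tau\le m+1$.

Let $\Theta$ be the set of curves satisfying Assumption 2. For matrix-valued curves $K$, define

$$(\mathcal TK)(u)=\Phi(u)K(u-1/m),\qquad \mathcal D=\ell(\mathcal T-I),$$

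and put $\mathcal K=[G,\mathcal DG,\dots,\mathcal D^{\nu-1}G]$.

**Assumption 3.** There are $g>0$ and a subspace $V\subset\mathbb R^d$, invariant under every $F(u)$ and containing the columns of every $G(u)$, such that $\|G\|_{C^\alpha}\le Mg$ and

$$|v^\top\mathcal K(u)|\ge g|v|/M\qquad\text{for all }v\in V,\ u\in[0,1].$$

For constant coefficients, $\mathcal K=[G,FG,\dots,F^{\nu-1}G]$ is the Kalman matrix. Assumption 3 says that every direction the treatment can move is reached through at most $\nu$ links. Neither $V$ nor $g$ is known. Since $g$ may be arbitrarily small and $V$ may be $\{0\}$, weak signals and the null case $G=0$ are included.

We denote by $\mathcal P$ the class of models satisfying Assumptions 1–3.

### 2.3 Design and estimation procedure

The procedure measures the short-run response to a switch and uses the dynamics to convert it into the ATE.

**Algorithm 1** (estimation of ATE).

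1. Choose the block length $L$ by (3).
2. Run probes according to Schedule A or B.
3. For each probe, subtract a forecast of the control trajectory.
4. Combine the residuals into estimates of the step responses (4).
5. Minimize (7) over $\Theta$ and report $\widehat{\mathrm{ATE}}=\mathrm{ATE}(\widehat\theta)$.

**Step 1.** With the constant $h_0\in(0,1]$ from Lemma 3, set

$$L=\begin{cases}\max\{1,\lfloor\min(h_0\ell,L_*)\rfloor\},&2\nu<2s+1,\\ \max\{1,\lfloor h_0\ell\rfloor\},&2\nu\ge2s+1.\end{cases}\tag{3}$$

Block $k$ consists of the intervals $kL+1,\dots,(k+1)L$. Block $-1$ lies in the run-in.

**Step 2.** A *probe at $(k,\iota)$* keeps every region under control in block $k-1$. In blocks $k,\dots,k+\nu$ it gives region $\iota$ a policy $a\in\{0,1\}$ and keeps the other regions under control. It is truncated at the end of the day. Control is used outside probes.

Let $Z_{i,\tau}=(X_{i,\tau};S_{i,\tau})$. At time $\tau=kL+x$, where $1\le x\le(\nu+1)L$, the effect of $a=1$ on $Z_{i,\tau}$ is column $\iota$ of the step response

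$$z_k(x)=\big(B_\tau D_k(\tau)+H_\tau;\ D_k(\tau)\big),\qquad D_k(\tau)=\frac1\ell\sum_{t=kL+1}^{\tau-1}\Psi(\tau,t+1)G_t.\tag{4}$$

The formula for $D_k(\tau)$ makes sense for all $\tau>kL$, and $\Delta_\tau=D_0(\tau)\mathbf 1$. Put $n_0=2r(\nu+2)$.

*Schedule A ($n\ge n_0$).* Allocate $n_1=\lfloor n/n_0\rfloor$ pairs of days to each $(p,\iota)\in\{0,\dots,\nu+1\}\times\{1,\dots,r\}$. On both days of such a pair, run probes at $(k,\iota)$ for every $0\le k<m/L$ with $k\equiv p\pmod{\nu+2}$. For each pair and each $k$, a new fair coin selects the day with $a=1$. The other day has $a=0$.

*Schedule B ($n<n_0$).* Use only the first day. Divide it into stretches of $Q=2\alpha r(\nu+2)$ blocks, attaching leftover intervals to the last stretch. In each stretch run $2\alpha r$ consecutive probes. First come $\alpha$ pilot probes per region, with $a=1$. They are followed by $\alpha$ randomized probes per region, with $a$ drawn by a new fair coin each time. If $m<QL$, run no probes and set all estimated step responses to zero. This schedule does not use the run-in.

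**Step 3.** Let $q=\lfloor s\rfloor+1$, $N=(d+1)q(q+1)$ and $\nabla f(x)=L\{f(x+1)-f(x)\}$. Let $\mathcal E$ consist of the real sequences $(f(x))_{x\ge1}$ that solve $P(\nabla)f=0$ for some real monic polynomial $P$ of degree $N$ whose roots have modulus at most $M$.

For each probe, fit each coordinate of $Z_{i,(k-1)L+x}$, $1\le x\le L$, by least squares over $\mathcal E$, and call the result $\widehat f$. If $L$ is below the constant $L_0$ from Lemma 1, put $\widehat f=0$ instead. The residual is

$$W(x)=Z_{i,kL+x}-\widehat f(L+x)=a\,z_k(x)\mathbf e_\iota+U(x).\tag{5}$$

The forecast error $U$ depends only on the background variables and on treatments preceding the probe. The class $\mathcal E$ captures the transients left by those treatments, so no burn-in is needed between probes.

**Step 4.** Under Schedule A, $\widehat z_k(x)\mathbf e_\iota$ is the treated residual minus the control residual, averaged over the $n_1$ pairs.

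Under Schedule B, fix a stretch, a region $\iota$ and a lag $x$. Let $z^{\rm pil}_k(x)$ be the polynomial in $k$ of degree below $\alpha$ that interpolates the pilot residuals. At each randomized probe compute

$$\check z_k(x)=z^{\rm pil}_k(x)+2(2a-1)\{W(x)-a\,z^{\rm pil}_k(x)\}.\tag{6}$$

Interpolate these $\alpha$ values in the same way to define $\widehat z_k(x)\mathbf e_\iota$ for every block $k$ of the stretch.

**Step 5.** For $0\le j\le\nu$ and $\tau$ in block $k$, put $z^{[j]}_\tau=z_{k-j}(\tau-(k-j)L)$ if $k\ge j$, and $z^{[j]}_\tau=0$ otherwise. Write $z^{[j]}=(X^{[j]};D^{[j]})$, and define the estimated versions in the same way. For a sequence $f$ on $\{1,\dots,m\}$, let

$$\|f\|_*=\max_{t\le m}\Big|\frac1m\sum_{\tau=1}^tf_\tau\Big|.$$

Take $\widehat\theta$ to be a measurable minimizer over $\Theta$, to within $(nm)^{-1/2}$, of

$$\mathcal Q(\widetilde\theta)=\max_{0\le j\le\nu}\big\|\widehat X^{[j]}-\widetilde B\,\widehat D^{[j]}-\widetilde H\,\mathbb I(\tau>jL)\big\|_* .\tag{7}$$

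## 3. Theoretical analysis

Put $\rho=\ell/L_*$ and, for an integer $p\ge1$,

$$R_p=\frac{1+\rho^{\min(2p,\,2s+1)}}{nm}.$$

Firstly, we bound the error of Algorithm 1.

**Theorem 1.** For all $n\ge1$ and $1\le\ell\le m$,

$$\sup_{\mathcal P}\mathbb E(\widehat{\mathrm{ATE}}-\mathrm{ATE})^2\lesssim R_\nu .$$

The rate has a simple interpretation. A probe moves the least accessible direction of the state by a fraction $(L/\ell)^\nu$ of its eventual displacement. The squared noise level of one probe is $L^{-1}+(L/m)^{2s}$, and randomization averages it over about $nm/L$ probes. The resulting error is

$$\Big(\frac\ell L\Big)^{2\nu}\,\frac{1+(L/L_*)^{2s+1}}{nm},\tag{8}$$

and (3) minimizes its order over $L\le\ell$.

Secondly, no design does better. In all remaining statements we assume that $\nu\le d\le r\nu$, and that $M$ and $m$ exceed constants depending only on $(d,r,s,\nu)$.

**Theorem 2.** For all $n\ge1$ and $1\le\ell\le m$, every design and every estimator $T$ satisfy

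$$\sup_{\mathcal P}\mathbb E(T-\mathrm{ATE})^2\gtrsim R_\nu .$$

For city-wide designs the bound holds with $R_d$ in place of $R_\nu$. Both statements also hold for IE.

The two models used in the proof have constant coefficients, Gaussian errors, independent days, the same state dynamics, and no random effect in the state equation. Hence unknown time-varying dynamics and endogenous states do not raise the order of the minimax risk.

**Corollary 1.** Let $\ell=m$. The minimax mean squared error for ATE over $\mathcal P$ is of order

$$n^{-1}\,m^{-\left(1-\frac{2\nu}{2s+1}\right)_+}.$$

For fixed $n\ge1$ and $m\to\infty$, uniformly consistent estimation is possible if and only if $s>\nu-1/2$. It is impossible under city-wide designs if $s\le d-1/2$.

For example, suppose that each of $r\ge2$ regions has one state variable and that $s=\nu=1$. This class includes diagonal $G$ with entries bounded away from zero, together with any spillover matrix $F$ allowed by Assumption 2. Separate assignment achieves $n^{-1}m^{-1/3}$, whereas every city-wide design has worst-case error at least of order $n^{-1}$.

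Thirdly, the whole cost of carryover falls on IE.

**Theorem 3.** Over $\mathcal P$, the minimax mean squared error is of order $(nm)^{-1}$ for DE. For $n\ge2$, it is of order $R_\nu$ for IE.

Finally, we examine simpler designs and the need for our conditions.

**Theorem 4.** (i) Let $\ell=m$ and $d=r=\nu=1$. For every $s>0$, the worst-case mean squared errors for ATE and IE are at least of order $1/n$ in each of the following cases:

- (a) each day either uses one policy throughout or switches at every interval;
- (b) the design and the estimator do not use the states;
- (c) the design is arbitrary, but Assumption 3 is removed from the class.

(ii) For general $(d,r,\nu)$, suppose that $2\nu<2s+1$ and $\ell/L_*\to\infty$. If the number of switches per region and day is bounded by a sequence of order $o(m^{1/(2s+1)})$, then the worst-case mean squared error for ATE or IE, divided by $R_\nu$, tends to infinity.

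Case (a) covers both designs compared by Luo et al., with any estimator. For $s>1/2$, they lose at least a factor of order $m^{(2s-1)/(2s+1)}$ relative to $R_1$. Case (b) covers outcome-only procedures, including those with burn-in. In the setting of (ii), Algorithm 1 makes $O(m^{1/(2s+1)})$ switches per day.

## 4. Discussion

In the linear VCDP, a treatment need not be held until its carryover has played out. Short spells suffice when the day effects are smooth relative to the number of links between the treatment and the state. The cost of long carryover is governed by the single ratio $\ell/L_*$.

The results have several limitations. They concern rates: the constants depend on the dimensions and are not optimized, and we make no claim about computation or about performance at a particular $m$. The procedure uses $(\ell,s,\nu,M)$, and adaptation to these quantities is open. Assumption 3 excludes, for instance, a scalar $G$ that changes sign during the day. Theorem 4 shows that it cannot simply be deleted, but weaker conditions may give intermediate rates. Lastly, our extrapolation from short spells to a full day relies on linearity.

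## Appendix A. Auxiliary lemmas

In Appendices A–D, $L$ is any integer with $1\le L\le\ell$, and

$$h=\frac L\ell,\qquad \sigma^2=\frac1L+\Big(\frac Lm\Big)^{2s},\qquad \delta^2=\frac{L\sigma^2}{nm}=\frac{1+(L/L_*)^{2s+1}}{nm}.$$

For a matrix sequence $w$, let $\|w\|_{BV}=\max_\tau\|w_\tau\|+\sum_\tau\|w_{\tau+1}-w_\tau\|$. This norm is submultiplicative. Summation by parts gives

$$\|wf\|_*\le\|w\|_{BV}\|f\|_*,\qquad \|fw\|_*\le\|w\|_{BV}\|f\|_* .\tag{9}$$

Solving the state recursion and applying Assumptions 1 and 2 gives $\|S_{i,\tau}\|_2\lesssim1$ under every design.

**Lemma 1.** Under Assumptions 1 and 2, there is a constant $L_0$ for which the forecast error in (5) satisfies $U(x)=(\varepsilon_{i,kL+x};0)+\widetilde U(x)$, with $\|\widetilde U(x)\|_2\lesssim\sigma$.

**Lemma 2.** Under Assumptions 1 and 2, $\mathbb E\|\widehat z^{[j]}-z^{[j]}\|_*^2\lesssim\delta^2$ for $0\le j\le\nu$.

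**Lemma 3.** Under Assumptions 2 and 3, there is a constant $h_0\in(0,1]$ with the following property. If $L=1$ or $h\le h_0$, there are sequences $\psi_{j,\tau}\in\mathbb R^r$, $0\le j\le\nu$, vanishing for $\tau\le jL$, such that

$$\sum_j\psi_{j,\tau}=\mathbf 1,\qquad\sum_jD^{[j]}_\tau\psi_{j,\tau}=\Delta_\tau,\qquad\|\psi_j\|_{BV}\lesssim h^{-\nu}.$$

The population version of (7) is

$$\mathcal Q_0(\widetilde\theta)=\max_j\|(B-\widetilde B)D^{[j]}+(H-\widetilde H)\mathbb I(\tau>jL)\|_*.$$

**Lemma 4.** Under the conditions of Lemma 3, every $\widetilde\theta\in\Theta$ satisfies

$$|\mathrm{ATE}(\widetilde\theta)-\mathrm{ATE}(\theta)|\lesssim h^{-\nu}\mathcal Q_0(\widetilde\theta).$$

## Appendix B. Proof of Lemma 1

Relabel the intervals of the probe, including its baseline block, as $x=1,\dots,(\nu+2)L$, stopping earlier if the day ends. Let $S$ and $Z$ denote the trajectory with $a=0$. If $L<L_0$, then $\sigma\gtrsim1$, and the claim follows from the moment bounds. Assume $L\ge L_0$.

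**Step 1: approximation by $\mathcal E$.** Let $\bar B$, with lower block $\bar F$, be the Taylor polynomial of $B$ of degree $q-1$ at the start of the window. Let $F_\circ$ be the value of $F$ there. Take the polynomial $\bar\eta$ from Assumption 1(iii). Since $\alpha\ge q>s$, on the window we have

$$\|B-\bar B\|+\|\eta-\bar\eta\|_2\lesssim(L/m)^s,\qquad\|\bar F-F_\circ\|\lesssim L/m .$$

The state satisfies $\nabla S=h(FS+\eta^S+\varepsilon^S)$. Define

$$
\begin{aligned}
\nabla S^{0}&=hF_\circ S^{0}+h\bar\eta^S,& S^0(1)&=S(1),\\
\nabla S^{j}&=hF_\circ S^{j}+h(\bar F-F_\circ)S^{j-1},& S^j(1)&=0\quad(1\le j<q).
\end{aligned}
$$

Transition products over the window are bounded by $(1+M/\ell)^{(\nu+2)L}\lesssim1$. By induction, $\|S^j(x)\|_2\lesssim(L/m)^j$. With $\bar S=\sum_{j<q}S^j$, the difference $S-\bar S$ starts at zero and satisfies

$$\nabla(S-\bar S)=hF(S-\bar S)+h\{(F-\bar F)\bar S+(\bar F-F_\circ)S^{q-1}+\eta^S-\bar\eta^S\}+h\varepsilon^S.$$

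The term in braces has $\|\cdot\|_2$ norm $O((L/m)^s)$. The independent errors contribute $O(\sqrt L/\ell)=O(L^{-1/2})$ to the solution. Hence $\|S-\bar S\|_2\lesssim\sigma$. Putting $f=(\bar B\bar S+\bar\eta;\bar S)$, we obtain

$$Z(x)=f(x)+(\varepsilon(x);0)+\varrho(x),\qquad\|\varrho(x)\|_2\lesssim\sigma .\tag{10}$$

We check that each coordinate of $f$ lies in $\mathcal E$. Let $\chi(z)=z\det(zI-hF_\circ)$, which has degree $d+1$ and roots of modulus at most $M$. Say that a sequence has order $p$ if $\chi(\nabla)^p$ annihilates it.

Multiplication by $x$ raises the order by at most one. Indeed, for every polynomial $P$,

$$P(\nabla)(xv)=xP(\nabla)v+LP'(\nabla)v(\cdot+1),$$

and $\chi^p$ divides the derivative of $\chi^{p+1}$. Solving $(\nabla-hF_\circ)y=v$ also raises the order by at most one, as is seen by applying the adjugate of $\nabla-hF_\circ$.

Now $\bar\eta$ has order $q$. Therefore $S^j$ has order $(j+1)q+1$, and $f$ has order $q^2+q$. The polynomial $\chi^{q^2+q}$ has degree $N$, as required.

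**Step 2: stability of extrapolation.** Write $|v|_L^2=L^{-1}\sum_{x=1}^Lv(x)^2$. We claim that, for $L_0$ large enough, every difference $v$ of two members of $\mathcal E$ satisfies

$$\max_{x\le(\nu+2)L}\{|v(x)|+|\nabla v(x)|\}\lesssim|v|_L .\tag{11}$$

Such a $v$ solves a monic equation of degree $2N$ with bounded coefficients. Thus $y=(v,\nabla v,\dots,\nabla^{2N-1}v)^\top$ obeys $y(x+1)=(I+\mathsf C/L)y(x)$, where the companion matrix $\mathsf C$ ranges over a fixed compact set. The left side of (11) is therefore $O(|y(1)|)$.

As $L\to\infty$, uniformly in $\mathsf C$ and in unit vectors $y(1)$,

$$|v|_L^2\longrightarrow\int_0^1\{\mathbf e_1^\top e^{u\mathsf C}y(1)\}^2\,du .$$

If this integral vanished, the function in braces and its first $2N-1$ derivatives would vanish at zero. These are the coordinates of $y(1)$, so the integral is positive. By compactness it is bounded away from zero, which proves (11).

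The same argument bounds the initial values of a member of $\mathcal E$ by its norm $|\cdot|_L$. The least squares problem can thus be restricted to a compact set of polynomials and initial values, and it has a measurable minimizer.

**Step 3: least squares.** Fix a coordinate, put $v=\widehat f-f$, and let $\varepsilon$ denote the corresponding coordinate of $(\varepsilon;0)$. Optimality of $\widehat f$, summation by parts and (11) give

$$|v|_L^2\le\frac2L\sum_{x\le L}\{\varepsilon(x)+\varrho(x)\}v(x)\lesssim|v|_L\Big\{\max_{t\le L}\Big|\frac1L\sum_{x\le t}\varepsilon(x)\Big|+|\varrho|_L\Big\}.$$

By Doob's inequality and (10), $\mathbb E|v|_L^2\lesssim\sigma^2$. A second use of (11) gives $\|v(x)\|_2\lesssim\sigma$ throughout the window. Since $\widetilde U(x)=\varrho(L+x)-v(L+x)$, the lemma follows. ∎

## Appendix C. Proof of Lemma 2

Split $\{1,\dots,m\}$ into consecutive segments. For a random sequence $f$, let $T_p$ be its sum over segment $p$, and let $T_p^*$ be the largest norm of a partial sum starting at the beginning of that segment. If the $T_p$ are martingale differences, Doob's inequality gives

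$$\mathbb E\|f\|_*^2\lesssim m^{-2}\sum_p\mathbb E(T_p^*)^2.\tag{12}$$

We use $O(m/L)$ segments of length $O(L)$. It then suffices to show that $\mathbb E(T_p^*)^2\lesssim L^2\sigma^2/n$. Fix $j$ and a column $\iota$.

**Schedule A.** The segments are the blocks. By (5),

$$\{\widehat z_k(x)-z_k(x)\}\mathbf e_\iota=\frac1{n_1}\sum_{\text{pairs}}\xi\,\{U(x)-U'(x)\},$$

where $U,U'$ are the forecast errors on the two days and $\xi=\pm1$ is the coin of that pair at $k$. Split this expression into an $\varepsilon$ part and a $\widetilde U$ part by Lemma 1.

Given the background variables and the coins with indices below $k$, the quantities $\widetilde U,\widetilde U'$ are fixed, and the current coins are independent and centred. The block sums of the $\widetilde U$ part are therefore martingale differences. Each term has second moment $O(\sigma^2/n_1)$, so $\mathbb E(T_p^*)^2\lesssim L^2\sigma^2/n$.

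Given all the coins, the terms of the $\varepsilon$ part are independent over time and centred, with second moments $O(1/n_1)$. Doob's inequality gives $\mathbb E(T_p^*)^2\lesssim L/n\le L^2\sigma^2/n$.

**Schedule B.** Here $n\asymp1$. For fixed $x\le(\nu+1)L$, formula (4) expresses $z_k(x)$ as a function of $kL/m$. This function has bounded $C^\alpha$ norm, because $\|\Phi\|_{C^\alpha}\le1+M/\ell$, and both the products and the sum in (4) have at most $(\nu+1)\ell$ terms. If $m<QL$, then $\delta\gtrsim1$ and the claim follows.

Otherwise, all interpolation weights are bounded. Interpolation of the true $z_k(x)$ within a stretch has error $O((L/m)^\alpha)$, which is $O(\delta)$ because $\alpha\ge s+1/2$. With $\xi=2a-1$, equations (5) and (6) give

$$\check z_k(x)-z_k(x)\mathbf e_\iota=\xi\,\{z_k(x)\mathbf e_\iota-z_k^{\rm pil}(x)+2U(x)\}.\tag{13}$$

Apart from the deterministic interpolation error, $\widehat z-z$ is a bounded linear combination of the terms (13) in the same stretch. Take the stretches as segments. The expression in braces is the sum of two parts:

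- a bounded linear combination of the $\widetilde U(x)$ from this probe and the pilots, plus a deterministic term of order $(L/m)^\alpha\le\sigma$;
- a bounded linear combination of the errors $\varepsilon$ at lag $x$ in those probes.

The first part has $\|\cdot\|_2$ norm $O(\sigma)$ and is determined by the background variables and the coins preceding $\xi$. Its contributions to the stretch sums are martingale differences, with $\mathbb E(T_p^*)^2\lesssim L^2\sigma^2$.

For the second part, condition on all coins. Different stretches use different errors, so their sums are independent and centred. Within one block, different times also use different errors. Applying Doob's inequality to each of the boundedly many blocks of a stretch gives $\mathbb E(T_p^*)^2\lesssim L$. Now (12) completes the proof. ∎

## Appendix D. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** By (2) and Assumptions 2 and 3, $|\Delta_\tau|\lesssim g$. The increments $v_\tau=\Delta_{\tau+1}-\Delta_\tau$ satisfy $|v_1|\lesssim g/\ell$ and

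$$v_{\tau+1}=\Phi_{\tau+1}v_\tau+\ell^{-1}\{(F_{\tau+1}-F_\tau)\Delta_\tau+(G_{\tau+1}-G_\tau)\mathbf 1\}.$$

The last term is $O(g/(\ell m))$. Hence $|v_\tau|\lesssim g\{\ell^{-1}e^{-\tau/(M\ell)}+m^{-1}\}$, and

$$\|\Delta\|_{BV}\lesssim g.\tag{14}$$

If $V=\{0\}$, all state responses vanish, and we take $\psi_0=\mathbf 1$ and $\psi_j=0$ for $j\ge1$. Assume $V\ne\{0\}$.

On a block $k\le\nu$, take $\psi_{k,\tau}=\mathbf 1$ and set the other weights to zero. This works because $D^{[k]}_\tau=D_0(\tau)$ there.

Now let $k>\nu$ and $t=kL$. For $\tau$ in block $k$ and $0\le j\le k$,

$$D_{k-j}(\tau)=D_k(\tau)+\Psi(\tau,t+1)D_{k-j}(t+1).$$

It therefore suffices to find weights, constant on the block, with

$$\sum_{j=1}^\nu D_{k-j}(t+1)\psi_j=\Delta_{t+1},\qquad\psi_0=\mathbf 1-\sum_{j=1}^\nu\psi_j.\tag{15}$$

By (4), $D_{k-j}(t+1)=J_j(t/m)$, where $J_j=\ell^{-1}\sum_{y=0}^{jL-1}\mathcal T^yG$. Induction on $\nu$ gives the polynomial identity

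$$\sum_{y=0}^{x-1}z^y=\sum_{p=1}^{\nu}\binom xp(z-1)^{p-1}+(z-1)^\nu\sum_{y=0}^{x-1}\binom{x-1-y}{\nu}z^y .$$

Apply it with $z=\mathcal T=I+\mathcal D/\ell$ and $x=jL$. For $J=[J_1,\dots,J_\nu]$ we get

$$J=\mathcal K(\Lambda\otimes I_r)+E,\qquad\Lambda_{pj}=\binom{jL}{p}\ell^{-p},$$

where the $j$th block of $E$ is

$$E_j=\ell^{-\nu-1}\sum_{y=0}^{jL-1}\binom{jL-1-y}{\nu}\mathcal T^y\mathcal D^\nu G.$$

We have

$$\mathcal DK(u)=F(u)K(u-1/m)+\ell\{K(u-1/m)-K(u)\}.$$

Since $\ell\le m$, this implies $\|\mathcal DK\|_{C^p}\lesssim\|K\|_{C^{p+1}}$ for $p<\alpha$. Thus $\|\mathcal K\|_{C^1}+\|\mathcal D^\nu G\|_{C^1}\lesssim g$. The operators $\mathcal T^y$, $y\le\nu L$, are uniformly bounded on $C^1$, and the binomial coefficients in $E_j$ sum to $\binom{jL}{\nu+1}$. Hence $\|E\|_{C^1}\lesssim gh^{\nu+1}$. Moreover, $E=0$ when $L=1$.

Next, $\Lambda=\operatorname{diag}(h,\dots,h^\nu)\bar\Lambda$, where

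$$\bar\Lambda_{pj}=\frac{j(j-1/L)\cdots(j-(p-1)/L)}{p!}.$$

These entries are bounded. Subtracting multiples of earlier rows reduces $\bar\Lambda$ to $(j^p/p!)_{p,j}$, so its determinant is nonzero and independent of $L$. Therefore $\|\Lambda^{-1}\|\lesssim h^{-\nu}$.

The matrix $\widetilde J=J(\Lambda^{-1}\otimes I_r)$ has columns in $V$ and satisfies $\|\widetilde J-\mathcal K\|_{C^1}\lesssim gh$. It equals $\mathcal K$ if $L=1$. Choose $h_0$ so that $h\le h_0$ implies $|v^\top\widetilde J(u)|\ge g|v|/(2M)$ for $v\in V$ and $u\in[0,1]$.

In orthonormal coordinates on $V$, the right inverse $\widetilde J^+=\widetilde J^\top(\widetilde J\widetilde J^\top)^{-1}$ then has $C^1$ norm $O(1/g)$ on $[0,1]$. Since $\Delta_{t+1}\in V$, a solution of (15) is

$$(\psi_1;\dots;\psi_\nu)=(\Lambda^{-1}\otimes I_r)\,\widetilde J^+(t/m)\,\Delta_{t+1}.$$

By (14), its size and its total variation over the blocks are $O(h^{-\nu}g^{-1}g)=O(h^{-\nu})$. The first $\nu+1$ blocks add boundedly many jumps of at most that order. ∎

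**Proof of Lemma 4.** We use the standard adjoint, or value function, representation. Let $\widetilde\Phi=I+\widetilde F/\ell$ and define

$$\lambda_{m+1}=0,\qquad\lambda_\tau=\widetilde\Phi_\tau^\top\lambda_{\tau+1}+\widetilde\beta_\tau/\ell,\qquad w_\tau=(1;\lambda_{\tau+1}).$$

Since $\widetilde\theta\in\Theta$, the argument for (14), run backward in time, gives $\|w\|_{BV}\lesssim1$. The recursions for $\Delta$ and $\lambda$ imply

$$
\begin{aligned}
w_\tau^\top(B_\tau\Delta_\tau+H_\tau\mathbf 1)&=\beta_\tau^\top\Delta_\tau+\gamma_\tau^\top\mathbf 1+\ell\lambda_{\tau+1}^\top(\Delta_{\tau+1}-\Delta_\tau),\\
w_\tau^\top\widetilde B_\tau\Delta_\tau&=\ell(\lambda_\tau-\lambda_{\tau+1})^\top\Delta_\tau .
\end{aligned}
$$

Subtract and sum over $\tau$. The terms $\lambda_{\tau+1}^\top\Delta_{\tau+1}-\lambda_\tau^\top\Delta_\tau$ telescope to zero, so

$$m\,\mathrm{ATE}(\theta)=\sum_\tau w_\tau^\top\{(B_\tau-\widetilde B_\tau)\Delta_\tau+H_\tau\mathbf 1\}.$$

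The same identity with $\theta$ replaced by $\widetilde\theta$ reads $m\,\mathrm{ATE}(\widetilde\theta)=\sum_\tau w_\tau^\top\widetilde H_\tau\mathbf 1$. By Lemma 3,

$$\mathrm{ATE}(\theta)-\mathrm{ATE}(\widetilde\theta)=\sum_{j=0}^\nu\frac1m\sum_{\tau=1}^m w_\tau^\top\{(B_\tau-\widetilde B_\tau)D^{[j]}_\tau+(H_\tau-\widetilde H_\tau)\mathbb I(\tau>jL)\}\psi_{j,\tau}.$$

Two applications of (9) finish the proof. ∎

## Appendix E. Proof of Theorem 1

Let $\zeta=\max_j\|\widehat z^{[j]}-z^{[j]}\|_*$. Every $\widetilde\theta\in\Theta$ has $\|\widetilde B\|_{BV}\lesssim1$, so (9) gives $\sup_\Theta|\mathcal Q-\mathcal Q_0|\lesssim\zeta$. Since $\mathcal Q_0(\theta)=0$, we have $\mathcal Q_0(\widehat\theta)\lesssim\zeta+(nm)^{-1/2}$.

The choice (3) has $L=1$ or $h\le h_0$. Lemmas 2 and 4 therefore yield

$$\mathbb E(\widehat{\mathrm{ATE}}-\mathrm{ATE})^2\lesssim h^{-2\nu}\delta^2,$$

which is (8). If $2\nu<2s+1$, then $L\asymp\min(\ell,L_*)$, and (8) is $O((1+\rho^{2\nu})/(nm))$. Otherwise $L\asymp\ell$, and (8) is $O((1+\rho^{2s+1})/(nm))$. ∎

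## Appendix F. Proof of Theorem 2

**Step 1: the errors.** In all lower bounds, the initial states and $\eta_i^S$ are zero, and the $\varepsilon_{i,\tau}$ are standard normal. The $\eta_i^Y$ are centred stationary Gaussian processes, independent of one another and of the errors, with

$$\operatorname{Cov}\{\eta_i^Y(u),\eta_i^Y(0)\}=\int_{\mathbb R}e^{\mathrm i\omega u}(1+\omega^2)^{-s-1/2}d\omega .$$

To check Assumption 1(iii) on an interval of length $x$, discard the frequencies above $1/x$ in the spectral representation and expand the others to degree $q-1$. Since $q>s>0$, the mean squared error is at most a constant times

$$\int\min(1,|\omega x|^{2q})\,|\omega|^{-2s-1}d\omega\lesssim x^{2s}.$$

Let $\Sigma$ be the covariance matrix of $e_i=(\eta_i^Y(\tau/m)+\varepsilon^Y_{i,\tau})_{\tau\in\mathbb T}$, and put $|f|_\Sigma^2=f^\top\Sigma^{-1}f$. Write $\mathcal Ff(\omega)=\sum_\tau f_\tau e^{-\mathrm i\omega\tau}$. For $v$ supported on $\mathbb T$,

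$$v^\top\Sigma v\ge\frac1{2\pi}\int_{-\pi}^\pi|\mathcal Fv|^2\varphi\,d\omega,\qquad\varphi(\omega)=1+m(1+m|\omega|)^{-2s-1}.$$

Since $|f|^2_\Sigma=\sup_v(v^\top f)^2/v^\top\Sigma v$, Parseval's identity and the Cauchy–Schwarz inequality give

$$|f|_\Sigma^2\le\sum_{\tau\in\mathbb T}f_\tau^2,\qquad|f|_\Sigma^2\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\mathcal Ff|^2}{\varphi}\,d\omega.\tag{16}$$

The second bound holds for any square-summable extension of $f$ to $\mathbb Z$.

**Step 2: a two-point bound for adaptive designs.** Suppose that $Y_{i,\tau}=\mu_{i,\tau}+e_{i,\tau}$ under $P_0$ and $Y_{i,\tau}=\mu_{i,\tau}+bf_{i,\tau}+e_{i,\tau}$ under $P_1$. Here $\mu_{i,\tau}$ and $f_{i,\tau}$ are given functions of the observations preceding $Y_{i,\tau}$, including $A_{i,\tau}$. Suppose that all other observations have the same conditional laws under both models.

Write $\Sigma^{-1}=\Omega^\top\Omega$ with $\Omega$ lower triangular. Under $P_0$,

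$$\log\frac{dP_0}{dP_1}=\sum_{i,\tau}\Big\{\frac{b^2}2(\Omega f_i)_\tau^2-b(\Omega f_i)_\tau(\Omega e_i)_\tau\Big\}.$$

The innovation $(\Omega e_i)_\tau$ is centred and independent of the preceding observations, which determine $(\Omega f_i)_\tau$. Therefore

$$\mathrm{KL}(P_0,P_1)=\frac{b^2}2\sum_i\mathbb E_0|f_i|^2_\Sigma.$$

Suppose that $\mathbb E_0|f_i|_\Sigma^2\le\mathcal I$ for all $i$, where $\mathcal I\ge1$, and take $b=(n\mathcal I)^{-1/2}\le1$. Pinsker's inequality bounds the total variation distance by $1/2$. Any estimator then misses its target by at least half the gap between the two targets, with probability at least $1/4$ under one of the models. If that gap is $\gtrsim b$, it follows that

$$\max_{P_0,P_1}\mathrm{MSE}\gtrsim(n\mathcal I)^{-1}.\tag{17}$$

**Step 3: the system.** In $\mathbb R^d$, set $\mathbf e_j=0$ for $j>d$. Define $F$ by $F\mathbf e_j=\mathbf e_{j+1}-\mathbf e_j$. For $\iota\ge2$, let column $\iota$ of $G$ be $\mathbf e_{(\iota-1)\nu+1}$. Choose the first column so that $G\mathbf 1=\mathbf e_1$.

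Since $r\nu\ge d$, the fixed matrix $[G,FG,\dots,F^{\nu-1}G]$ has rank $d$. The binomial expansion of $\Phi^y$ gives

$$\|\Phi^y\|\le\mathbb P\{\mathrm{Bin}(y,1/\ell)<d\}\le2^d\{1-1/(2\ell)\}^y.$$

Thus Assumptions 2 and 3 hold for large $M$, with $g=1$ and $V=\mathbb R^d$.

Let $p=\nu$ for general designs and $p=d$ for city-wide designs. Take $\gamma=0$, with $\beta=0$ under $P_0$ and $\beta=b\mathbf e_p$ under $P_1$. Then $f_{i,\tau}$ is coordinate $p$ of $S_{i,\tau}$.

Both ATE and IE vanish under $P_0$. Under $P_1$, (2) shows that both equal

$$\frac bm\sum_{\tau=1}^m\mathbb P\{\mathrm{Bin}(\tau-1,1/\ell)\ge p\}.$$

For $m\ge2d$ and $\tau-1\ge m/2$, the probability is at least $\mathbb P\{\mathrm{Bin}(\lceil m/2\rceil,1/m)=p\}\ge(2p)^{-p}/4$. The gap is therefore $\gtrsim b$.

**Step 4: the information in one day.** Write $f_i=f^A+f^\varepsilon$, separating the responses to treatment and to state noise. Put $\kappa=\min(2p,2s+1)$, and note that

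$$\rho^{2s+1}=\ell(\ell/m)^{2s}\le\ell.\tag{18}$$

Each $f^\varepsilon_\tau$ has variance $O(1/\ell)$. By (16) and (18),

$$\mathbb E|f^\varepsilon|_\Sigma^2\lesssim m/\ell\lesssim m/(1+\rho^\kappa).$$

Let $a_\tau$ be the treatment of region 1, extended by zero outside $\{1,\dots,m\}$. The first $\nu$ state coordinates are affected by no other region. Under a city-wide design, $GA_{i,\tau}=a_\tau\mathbf e_1$. In either case, continuing the recursion beyond $m$ gives

$$\mathcal Ff^A(\omega)=\{1+\ell(e^{\mathrm i\omega}-1)\}^{-p}\,\mathcal Fa(\omega).$$

Put $v=1+\ell|\omega|$. On $[-\pi,\pi]$,

$$|1+\ell(e^{\mathrm i\omega}-1)|^2=1+2\ell(\ell-1)(1-\cos\omega)\gtrsim v^2.$$

Also $1+m|\omega|\le(m/\ell)v$, so $1/\varphi(\omega)\le\min\{1,(v/\rho)^{2s+1}\}$. By (16),

$$|f^A|_\Sigma^2\lesssim\int_{-\pi}^\pi v^{-2p}\min\{1,(v/\rho)^{2s+1}\}\,|\mathcal Fa(\omega)|^2\,d\omega .\tag{19}$$

The multiplier is at most 1, and also at most $v^{-2p}(v/\rho)^\kappa\le\rho^{-\kappa}$. Since $\int|\mathcal Fa|^2\le2\pi m$, we obtain $|f^A|^2_\Sigma\lesssim m/(1+\rho^\kappa)$ for every realized treatment sequence.

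We may thus take $\mathcal I=Cm/(1+\rho^\kappa)$ for a large constant $C$. By (18), $\mathcal I\ge1$. Now (17) gives the bound $R_p$. ∎

Corollary 1 follows from Theorems 1 and 2, because $\rho=m^{1/(2s+1)}$ when $\ell=m$.

## Appendix G. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Run the design with $L=1$. Then $z^{[0]}_\tau=(H_\tau;0)$. By Lemma 2, the first coordinate of $m^{-1}\sum_\tau\widehat X^{[0]}_\tau\mathbf 1$ estimates DE with mean squared error $O(1/(nm))$.

For the lower bound, use the system of Appendix F with $\beta=0$, and compare $\gamma=0$ with $\gamma=b\mathbf e_1$. By (16) we may take $\mathcal I=m$, and (17) applies.

For IE, estimate DE on $\lfloor n/2\rfloor$ days, estimate ATE on the remaining days, and subtract. Theorem 2 gives the matching lower bound. ∎

**Proof of Theorem 4(i).** Take $F=0$, $\gamma=0$ and the errors of Appendix F. Since $\ell=m$, the decay condition in Assumption 2 holds for large $M$. Let $\phi_1$ and $\phi_2$ be fixed nonzero, nonnegative, infinitely differentiable functions, supported in $(0,1/3)$ and $(1/2,1)$ respectively.

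For any fixed smooth compactly supported $\phi$, repeated summation by parts gives

$$|\mathcal F\{\phi(\cdot/m)\}(\omega)|\lesssim m(1+m|\omega|)^{-q-1}.$$

Hence (16) implies

$$|\phi(\cdot/m)|_\Sigma\lesssim1.\tag{20}$$

The state noise contributes $O(m/\ell)=O(1)$ to $\mathbb E_0|f_i|^2_\Sigma$, as in Appendix F. Put $T_i=m^{-1}\sum_t\phi_1(t/m)A_{i,t}$. This quantity is bounded and is known by time $m/3$.

(a) Take $G=1$, and compare $\beta=0$ with $\beta=b\phi_2$. Then $f_{i,\tau}=\phi_2(\tau/m)S_{i,\tau}$. For $\tau\ge1$, the treatment part of $S_{i,\tau}$ is $c\tau/m+O(1/m)$, with $c\in\{0,1/2,1\}$. Apply (20) to $u\phi_2(u)$ and the first bound in (16) to the remainder.

(b) Take $\beta=\phi_2$, and compare $G=1$ with $G=1+b\phi_1$. Both models satisfy Assumption 3. The observations are treatments and outcomes, and we may also reveal the errors $\varepsilon^S_{i,\tau}$. Step 2 of Appendix F then applies, with $\mu_{i,\tau}$ equal to $\phi_2(\tau/m)$ times the state computed under $G=1$, and with $f_{i,\tau}=\phi_2(\tau/m)T_i$. Apply (20).

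(c) Take $G=\phi_1$, and compare $\beta=0$ with $\beta=b\phi_2$. The treatment part of $f_{i,\tau}$ is again $\phi_2(\tau/m)T_i$, so (20) applies.

In each case $\mathcal I$ can be taken to be a constant. For large $m$, the gap in ATE and in IE is $\gtrsim b$, by convergence of the corresponding Riemann sums. The conclusion follows from (17). ∎

**Proof of Theorem 4(ii).** Use the two models of Appendix F with $p=\nu$, and let $J_m=o(m/L_*)$ bound the number of switches. Fix $\epsilon\in(0,1)$, and suppose that $\rho\ge1/\epsilon$.

For $|\omega|\le\epsilon/L_*$ we have $v\le2\epsilon\rho$, so the multiplier in (19) is $O(\rho^{-2\nu}\epsilon^{2s+1-2\nu})$. Elsewhere it is at most $\rho^{-2\nu}$.

For every integer $y\ge1$,

$$\frac1{2\pi}\int_{-\pi}^\pi|e^{\mathrm iy\omega}-1|^2|\mathcal Fa|^2\,d\omega=\sum_\tau(a_{\tau+y}-a_\tau)^2\le(J_m+2)y.$$

Average over $1\le y\le y_0=\lceil2\pi L_*/\epsilon\rceil$. For $\epsilon/L_*<|\omega|\le\pi$, the average of $|e^{\mathrm iy\omega}-1|^2$ is at least $2-2\pi/(y_0|\omega|)\ge1$. Hence

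$$\int_{\epsilon/L_*<|\omega|\le\pi}|\mathcal Fa|^2\,d\omega\lesssim(J_m+2)L_*/\epsilon.$$

Adding the state noise and using (18), we obtain

$$\mathbb E_0|f_i|_\Sigma^2\lesssim m\rho^{-2\nu}\Big\{\epsilon^{2s+1-2\nu}+\frac{(J_m+2)L_*}{\epsilon m}+\rho^{-(2s+1-2\nu)}\Big\}.$$

The last two terms in braces tend to zero, and $\epsilon$ is arbitrary. Moreover, $m\rho^{-2\nu}\ge\rho^{2s+1-2\nu}\to\infty$. We may therefore choose $\mathcal I\ge1$ with $\mathcal I=o(m\rho^{-2\nu})$, and (17) completes the proof. ∎
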